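# One Frozen Segment Is Enough: Local Steps Give Only a Logarithmic Worst-Case Speedup in High-Dimensional Nonconvex Collaborative Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resource-limited clients train only some segments of a model and take $E$ local steps in each of $Q$ rounds. The convergence bound stated for Co-S²P by Li et al. contains a term of order $1/Q$ that does not decrease with $E$. We determine how far this term can be improved. Suppose that no client trains every segment within a round, and let $\rho$ be the least number such that some random admissible mask omits each segment with probability at most $\rho$. For $L$-smooth nonconvex objectives with initial gap $\Delta$, identical data, exact gradients and segments of sufficiently large polynomial dimension, the minimax expected squared gradient norm is
$$\Theta\!\left(\frac{L\Delta}{Q\,\min\{E,\log(2/\rho)\}}\right).$$
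The lower bound covers all randomized algorithms, adaptively chosen masks and messages of unlimited size. The upper bound requires that the clients jointly cover the model and that untrained segments are frozen rather than deleted. Thus, freezing just one of $K$ segments reduces the worst-case speedup of local training from $E$ to $\Theta(\min\{E,\log K\})$. The hard objective detects which segments a client has frozen and doubles their importance at every step.

**Index Terms:** Collaborative learning, partial model training, local steps, lower bounds.

## I. Introduction

Large models can be trained on weak devices if each device updates only part of the parameters. Co-S²P [1] follows this approach. The model is divided into segments, each client takes $E$ masked gradient steps, and the server aggregates segment by segment. The rate stated in [1, Corollary 1] is
$$O\big(1/\sqrt{N^*EQ}+1/Q\big),\tag{1}$$
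where $N^*$ is the least number of clients that train a segment.

The first term has the familiar statistical form. The second takes over once local work is plentiful, and it then determines the communication cost. With full models, identical data and exact gradients, this term improves to $1/(EQ)$, because one client can run gradient descent alone. This raises a question: *how many local steps are useful when every client must leave some part of the model untrained?*

Three features of the setting make a sharp answer difficult.

1. *Overlapping masks.* Standard lower bounds use a chain of coordinates that must be discovered in order. However those coordinates are assigned to $K$ segments, a suitable mask omitting only one segment contains the next $K-1$ of them.
2. *Adaptive masks.* The objective is fixed first, and clients may then choose their masks from what they observe.
3. *Small omissions.* If a hidden direction is spread evenly over the segments, freezing one segment causes an error of only $K^{-1/2}$.

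We address these with a *tracing chain*. A client cannot advance along this chain without recording its frozen segments in its own iterate. The next link reads that record and asks for twice as much movement in those segments. After logarithmically many links, the client is blocked. Our contributions are as follows.

- In polynomial dimension, every randomized algorithm has worst-case error $\Omega(L\Delta/(Q\min\{E,\log(2/\rho)\}))$, for any families of incomplete masks. The hard instances satisfy all four assumptions of [1] with no noise or heterogeneity.
- For identical data, exact gradients, covering masks and frozen segments, masked gradient descent attains this bound.
- In that setting, equal-weight segment-wise averaging tolerates step size $1/L$ for about $\log_4\frac{N^*}{N-N^*}$ local steps, where $N$ is the number of clients.
- Nonconvexity is essential. On convex objectives, with small $\rho$ and enough local steps, the error is $O(\sqrt\rho\,L\Delta/Q)$.

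## II. Related Work

**Training with Masks.** FedRolex [2] rolls submodels across rounds, and Mohtashami et al. [3] analyze general masked updates. Zhou et al. [4] give bounds in terms of minimum coverage. Later guarantees treat random and rolling masks [5] and static layer masks [6]. Shulgin and Richtárik [7] exhibit a persistent bias of independent subnetwork training. These results concern particular algorithms. Our lower bound applies to all algorithms, even when gradients are evaluated at the unpruned model.

**Lower Bounds.** Carmon et al. [8] prove that gradient descent is optimal for finding stationary points. Arjevani et al. [9] treat stochastic gradients, and Zhou et al. [10] treat polynomially many parallel queries. Intermittent communication with full gradients is studied in [11], [12]. For identical data and exact gradients, full-gradient lower bounds can give no more than $L\Delta/(EQ)$.

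The closest work is that of Chen, Luo and Zhang [13], who build on Arjevani and Shamir [14]. They prove tight round bounds for convex problems with a fixed disjoint partition of the coordinates and span-restricted algorithms. Assigning chain coordinates to segments, as in that work, loses a factor of order $K$ when a mask may omit just one segment. We replace this loss by the optimal $\log K$, with no span restriction.

**Borrowed Techniques.** The gated chain and the clipping of large queries follow [8]. Hiding random directions and comparing with a truncated oracle is standard [15], [16]. Doubling the weight of repeated failures is the multiplicative-weights idea [17]. Our upper bounds use a growth recursion of the kind found in stability analysis [18], and the proximal point method [19]. To our knowledge, the mechanism that forces a client to record its frozen segments is new.

## III. Problem Formulation

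The model $w=(w^1,\dots,w^K)$ has $K\ge2$ segments, each of dimension at least $d$. Write $\nabla^iF$ for the gradient in segment $i$. Client $n\in[N]$ has a nonempty family $\mathcal M_n$ of admissible masks $M\subsetneq[K]$. All clients share the objective $F$.

**Definition 1** (Masked local algorithm). The algorithm runs for $Q\ge1$ rounds. Between rounds, all observations are shared. Within a round, each client makes at most $E\ge1$ adaptive queries without communicating. A query $(w,h,S)$ consists of any point $w$, any direction $h$ and a set $S\subseteq[K]$. It returns
$$F(w),\qquad \big(\nabla^iF(w)\big)_{i\in S},\qquad \big(\langle\nabla^iF(w),h^i\rangle\big)_{i\in[K]}.$$
The union of the sets $S$ used by client $n$ in one round must lie in some $M\in\mathcal M_n$. The final output $\hat w$ is arbitrary. All decisions are measurable and may use shared randomness.

This includes the masked updates analyzed in [1]. Pruning corresponds to query points with zeroed segments. The scalar outputs include the derivatives used to learn segment masks. Semi-asynchronous aggregation is covered by executing a job in the round when it starts and ignoring its result until it is due.

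**Definition 2** (Coverage deficit). Let $\mathcal J$ be the family of sets $[K]\setminus M$ with $M\in\bigcup_n\mathcal M_n$. Define
$$\rho=\min_{\mu}\max_{i}\Pr_{J\sim\mu}[i\in J]=\max_{\pi}\min_{J\in\mathcal J}\pi(J),\tag{2}$$
where $\mu$ and $\pi$ are distributions on $\mathcal J$ and $[K]$. The equality is the minimax theorem.

Always $1/K\le\rho\le1$. If one mask per client covers every segment $N^*$ times, then $\rho\le1-N^*/N$.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,K,Q,E$ | numbers of clients, segments, rounds and local queries |
| $J$ | a set of untrained segments |
| $\Lambda$ | $\min\{E,\log_2(2/\rho)\}$ |
| $\ell,T$ | links per stage, and links in total |
| $c,C$ | positive universal constants that may change between occurrences |

## IV. Hard Instance and Algorithm Design

### A. Doubling Scales

Let $\pi$ be the average of a maximizer in (2) and the uniform distribution. Then $\pi_i\ge1/(2K)$, and $\pi(J)\ge\rho/2$ for $J\in\mathcal J$. Put
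$$\ell=1+\lceil\log_4(2/\rho)\rceil,\qquad T=Q\min\{E,\ell\}+1\le4Q\Lambda.$$
Group the links $k=1,\dots,T$ into consecutive *stages* of length $\ell$, of which the last may be incomplete. If $k$ is the $a$-th link of its stage, set $\theta_{k,i}=2^{a-1}\sqrt{\pi_i}$. Then
$$\sum_i\theta_{k,i}^2=1\ \text{ if }a=1,\qquad \sum_{j\in J}\theta_{k,j}^2\ge1\ \text{ if }a=\ell,\ J\in\mathcal J.\tag{3}$$

### B. The Tracing Chain

Let $m\ge\max\{2K,4E\}$ be an integer chosen later. Link $k$ has two blocks of variables. The block $s_k\in\mathbb R^m$ lies in segment 1. The block $x_k=(x_{k,1},\dots,x_{k,K})$ has its part $x_{k,i}\in\mathbb R^m$ in segment $i$. These fit whenever $d\ge2Tm$, and the remaining coordinates are unused.

The *secrets* of link $k$ are a uniformly random orthonormal frame $(p_k,v_{k,1},\dots,v_{k,K})$ in $\mathbb R^m$ and uniformly random unit vectors $u_{k,1},\dots,u_{k,K}\in\mathbb R^m$. All frames and all vectors $u_{k,i}$ are mutually independent.

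We use three scalar functions.

- $\Psi$ is smooth and nondecreasing. It equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
- $\phi_a:[0,\infty)\to[0,1]$ is smooth. It equals $1$ on $[0,a+1]$ and $0$ on $[a+2,\infty)$.
- $H_\theta(r)$ equals $0$ for $r\le0$, $r^2/2$ for $0\le r\le\theta$, and $\theta r-\theta^2/2$ for $r\ge\theta$.

Clip the blocks by $\bar s_k=\phi_3(\|s_k\|)s_k$ and $\bar x_k=\phi_{1500}(\|x_k\|)x_k$. Thus $\|\bar s_k\|\le5$ and $\|\bar x_k\|\le1502$. Define
$$t_k=\langle\bar s_k,p_k\rangle,\qquad y_{k,i}=\langle\bar s_k,v_{k,i}\rangle,\qquad z_{k,i}=\langle\bar x_{k,i},u_{k,i}\rangle.$$
The *flag* of segment $i$ is $A_{k,i}=1$ if $k$ is first in its stage, and otherwise
$$A_{k,i}=\Psi\!\left(\frac{16y_{k-1,i}^2}{\theta_{k-1,i}^2}+\frac{16y_{k,i}^2}{\theta_{k,i}^2}\right).$$
The residuals, penalty and progress of link $k$ are
$$r_{k,i}=11\theta_{k,i}A_{k,i}-y_{k,i}-z_{k,i},\qquad P_k=\sum_iH_{\theta_{k,i}}(r_{k,i}),\qquad b_k=t_k-P_k.$$
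With $b_0=1$ and $B=10^7$, the unscaled objective is
$$f=V-\sum_{k=1}^T\Psi(b_{k-1})(B+b_k),\tag{4}$$
$$V=\kappa\sum_{k=1}^T\big[H_1(\|s_k\|-3)+H_1(\|x_k\|-1500)\big].$$
The universal constant $\kappa$ is fixed in Lemma 1.

Informally, link $k$ rewards movement along $p_k$. A flagged segment $i$ incurs a penalty until $x_{k,i}$ moves along $u_{k,i}$. A client that has frozen segment $j$ cannot find $u_{k,j}$, and it then sees $p_k$ only inside the sum $p_k+\theta_{k,j}v_{k,j}$. Any progress therefore writes $y_{k,j}\approx\theta_{k,j}t_k$, which flags $j$ at the next link.

### C. Matching Algorithm

**Algorithm 1** (for $\rho\le1/9$). Let $\mu$ attain the minimum in (2), and put
$$E_0=\min\{E,\,1+\lfloor\log_4(1/(9\rho))\rfloor\}.$$
Start at $0$. In each round:

1. Draw a fresh $J\sim\mu$. Send the model to a client for which $[K]\setminus J$ is admissible.
2. The client takes $E_0$ steps $w\leftarrow w-\Pi\nabla F(w)/L$, where $\Pi$ zeroes the segments in $J$.
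3. The server adopts the result.

Output a uniformly random one of the $QE_0$ query points.

## V. Convergence Analysis

**Assumption 1** (Smoothness and gap). The gradient of $F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2** (Coverage). There are masks $M_n\in\mathcal M_n$, one per client, whose union is $[K]$.

Assumption 2 is the condition $N^*\ge1$ of [1]. The lower bound does not need it.

**Theorem 1** (Lower bound). *There are universal $c,C>0$ with the following property. Let $L,\Delta>0$ and*
$$d\ge C\,Q\Lambda EK\big(K+\ln(NEQ)\big).$$
*For every masked local algorithm, there is an $F$ satisfying Assumption 1 and $\sup_w\|\nabla F(w)\|^2\le CL\Delta$ such that*
$$\Pr\left[\|\nabla F(\hat w)\|^2\ge\frac{cL\Delta}{Q\Lambda}\right]\ge\frac12.$$

**Theorem 2** (Upper bound). *Under Assumptions 1 and 2, in every dimension, there is a masked local algorithm with*
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{19L\Delta}{Q\Lambda}.$$

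**Remark 1** (Consequence for the rate (1)). Exact gradients and identical data satisfy the variance and heterogeneity assumptions of [1] for every $\sigma$ and $\delta$. Its gradient bound holds with $G=CL\Delta$. Letting $E$ grow in Theorem 1 shows that no dimension-free guarantee can replace $1/Q$ by $1/(EQ)$. Relative to $L\Delta/Q$, the largest possible gain is of order $\log(2/\rho)$.

**Remark 2** (Role of the dimension). Some relation between $d$ and $E$ is necessary. If every segment has dimension $d$, then $d$ queries recover a full gradient from the scalar outputs.

### A. Geometry of the Chain

**Lemma 1.** *For a suitable universal $\kappa$, there is a universal $C_1$ such that $f$ is $C_1$-smooth, $f(0)-\inf f\le2BT$ and $\|\nabla f\|^2\le8\kappa^2T$. Moreover, $\|\nabla f\|\ge1$ whenever some $\|s_k\|\ge4$ or $\|x_k\|\ge1501$.*

*Proof.* For $a\ge0$ we have $\Psi(a)^2\le2a$. If $k$ is not first in its stage, then $\theta_{k,i}=2\theta_{k-1,i}$, so
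$$\sum_i\theta_{k,i}^2A_{k,i}^2\le32\big(4\|y_{k-1}\|^2+\|y_k\|^2\big)\le4000<64^2.$$
For a first link, the sum is $1$ by (3). Consequently
$$\big\|(11\theta_{k,i}A_{k,i}-y_{k,i})_i\big\|\le709,\qquad\|r_k\|\le2211.\tag{5}$$
Thus $0\le P_k\le\|r_k\|^2/2$ and $|b_k|\le B$. Each summand in (4) lies in $[0,2B]$, while $V\ge0=V(0)$. This gives the bound on the gap.

Regard $P_k$ as a function of the clipped blocks. Its $i$-th summand depends only on $y_{k-1,i},y_{k,i},z_{k,i}$, and all these coordinates are orthonormal as $i$ varies. The function $(\alpha,\beta)\mapsto\Psi(16\alpha^2+16\beta^2)$ is constant outside a disc. Hence
$$\|\nabla r_{k,i}\|\le C,\qquad\|\nabla^2r_{k,i}\|\le C/\theta_{k,i}.$$
Put $g_{k,i}=H'_{\theta_{k,i}}(r_{k,i})$. Since $H'_\theta$ is 1-Lipschitz with values in $[0,\theta]$, the gradient $g_{k,i}\nabla r_{k,i}$ of each summand is $C$-Lipschitz. By orthogonality, $\nabla P_k$ is $C$-Lipschitz. Using also $H_\theta(r)\le rH'_\theta(r)$, we obtain
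$$\|\nabla P_k\|\le C\|g_k\|,\qquad P_k\le2211\|g_k\|,\qquad\|g_k\|\le2211.\tag{6}$$

The clipping maps have universally bounded first and second derivatives. Each summand of (4) therefore has a universally bounded gradient and smoothness constant. Summand $k$ uses only $s_{k-2},s_{k-1},s_k,x_{k-1},x_k$, so summands whose indices agree modulo 3 use disjoint blocks. The whole sum is thus $C$-smooth, and its gradient in any one block is bounded by a universal constant. Define $\kappa$ to be that constant plus one.

The function $V$ is $\kappa$-smooth. Its gradient in each block has norm at most $\kappa$, with equality when $\|s_k\|\ge4$ or $\|x_k\|\ge1501$, respectively. There are $2T$ blocks, so the remaining claims follow. ∎

**Lemma 2.** *There is a universal $c_1>0$ such that $t_T(w)<1$ implies $\|\nabla f(w)\|\ge c_1$.*

*Proof.* Let $\epsilon=\|\nabla f(w)\|$. We may assume $\epsilon\le10^{-4}$. By Lemma 1, clipping is the identity near $w$. Therefore
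$$\nabla f=\nabla V-\sum_k\lambda_k\nabla b_k,\qquad\lambda_k=\Psi(b_{k-1})+\Psi'(b_k)(B+b_{k+1})\ge0,$$
where terms involving link $T+1$ are omitted. Expanding a square proves the following fact for vectors $a,a'$ and $\nu\ge0$:
$$\text{if }\nu=0\text{ or }\langle a,a'\rangle\le\tfrac12\|a\|\|a'\|,\quad\text{then}\quad\|\nu a-a'\|\ge\tfrac12\|a'\|.\tag{7}$$

*The blocks $x_k$.* Let $\gamma_k=(g_{k,i}u_{k,i})_i$, so that $\|\gamma_k\|=\|g_k\|$. Then
$$\nabla_{x_k}f=\nu x_k-\lambda_k\gamma_k,$$
where $\nu\ge0$, and $\nu=0$ unless $\|x_k\|>1500$. If $g_{k,i}>0$, then $r_{k,i}>0$. By (5),
$$\langle\gamma_k,x_k\rangle=\sum_ig_{k,i}z_{k,i}\le\sum_ig_{k,i}(11\theta_{k,i}A_{k,i}-y_{k,i})\le709\|g_k\|.$$
Hence (7) applies and gives
$$\lambda_k\|g_k\|\le2\epsilon\quad\text{for every }k.\tag{8}$$

*The first unfinished link.* Since $b_T\le t_T<1$, there is a least $k\ge1$ with $b_k<1$. For this link, $\lambda_k\ge1$. By (6) and (8),
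$$t_k=b_k+P_k<1+4422\epsilon<3/2.$$
Now
$$\nabla_{s_k}f=(\nu's_k-\lambda_kp_k)+\lambda_k\nabla_{s_k}P_k+\lambda_{k+1}\nabla_{s_k}P_{k+1},$$
where $\nu'\ge0$, and $\nu'=0$ unless $\|s_k\|>3$. The bracket has norm at least $1/2$ by (7). The other two terms have total norm at most $C\epsilon$ by (6) and (8). Thus $\epsilon\ge1/2-C\epsilon$. ∎

### B. What a Client Can See

In this subsection $E\ge\ell$, so $T=Q\ell+1$. Fix $q\le Q$ and $J\in\mathcal J$. For $k$ in stage $q$, define
$$p_k^J=p_k+\sum_{j\in J}\theta_{k,j}v_{k,j},$$
$$b_k^J=\langle\bar s_k,p_k^J\rangle+\sum_{j\in J}\left(\theta_{k,j}z_{k,j}-\tfrac{21}2\theta_{k,j}^2\right)-\sum_{i\notin J}H_{\theta_{k,i}}(r_{k,i}).$$
For earlier $k$, put $b_k^J=b_k$. Set
$$f^{q,J}=V-\sum_{k=1}^{q\ell}\Psi(b_{k-1}^J)(B+b_k^J).$$
This function uses no secrets of later stages. For $k$ in stage $q$, it depends on the frame of link $k$ only through $p_k^J$ and $(v_{k,i})_{i\notin J}$.

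Call a point *$(q,J)$-typical* if the following conditions hold.

- **(U1)** $t_k<1/2$ for all $k>q\ell$.
- **(U2)** $|y_{k,j}-\theta_{k,j}t_k|<\theta_{k,j}/4$ for all $k$ in stage $q$ and $j\in J$.
- **(U3)** $|z_{k,j}|<\theta_{k,j}/4$ for the same $k$ and $j$.

**Lemma 3.** *On the open set of $(q,J)$-typical points, $f=f^{q,J}$.*

*Proof.* Let $k$ be in stage $q$. The expression $b_k^J$ is obtained from $b_k$ by replacing each penalty with $j\in J$ by
$$\theta_{k,j}\left(\tfrac{21}2\theta_{k,j}-y_{k,j}-z_{k,j}\right).\tag{9}$$
Since $t_k\le5$, conditions (U2) and (U3) give $y_{k,j}+z_{k,j}\le\frac{11}2\theta_{k,j}$. Hence
$$b_k^J\le t_k-5\sum_{j\in J}\theta_{k,j}^2.\tag{10}$$
If $A_{k,j}=1$, then $r_{k,j}\ge\theta_{k,j}$, so (9) equals the original penalty.

By (U2), $t_k\ge1/2$ forces $y_{k,j}>\theta_{k,j}/4$ for all $j\in J$. The same holds for link $k-1$ if it lies in stage $q$. The definition of the flags now gives
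$$b_k=b_k^J\quad\text{if $k$ is first in its stage, or }\max\{t_{k-1},t_k\}\ge\tfrac12.\tag{11}$$

It follows that $\Psi(b_k)=\Psi(b_k^J)$ throughout stage $q$. Indeed, either $t_k\ge1/2$ and (11) applies, or both arguments are below $1/2$. Also, $\Psi(b_{k-1})\ne0$ implies $b_k=b_k^J$ by (11). Thus the first $q\ell$ summands of the two functions agree.

Finally, (3) and (10) give $b_{q\ell}^J\le0$, so $\Psi(b_{q\ell})=0$. By (U1), $\Psi(b_k)=0$ for $k>q\ell$. All later summands of $f$ vanish. ∎

### C. Proof of Theorem 1

Fix the algorithm's random seed and draw the secrets. We show that $t_T(\hat w)<1/2$ with probability at least $1/2$. We use the spherical cap bound [20, Lemma 2.2]: for a uniform unit vector $u\in\mathbb R^{m'}$ and a fixed unit vector $a$,
$$\Pr[|\langle u,a\rangle|\ge\beta]\le2e^{-m'\beta^2/2}.\tag{12}$$

**Case $E\ge\ell$.** We define a simulated history whose first $q$ rounds depend only on the secrets of the first $q$ stages. Extend the algorithm arbitrarily to histories on which it is undefined.

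Given the simulated history before round $q$, perform one *run* for each client $n$ and each $J$ with $[K]\setminus J\in\mathcal M_n$. The run executes that client's procedure with answers from $f^{q,J}$. It aborts if the client requests a set $S$ meeting $J$. The client's simulated record is that of its first non-aborting run in a fixed order, or is empty if there is none. After $Q$ rounds, let $\tilde w$ be the simulated output.

Let $\mathcal G$ be the event that $t_T(\tilde w)<1/2$ and every answered query is typical for its run. On $\mathcal G$, the simulated and real histories coincide. To see this, suppose they agree before round $q$. By Lemma 3, each run agrees with the real client until that run aborts. The real client's sets lie in some $M\in\mathcal M_n$, so the run with $J=[K]\setminus M$ does not abort. The selected record is therefore the real one.

We now bound the failure probabilities within one run.

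*Condition (U1).* For $k>q\ell$, the run is independent of $p_k$. By (12), each query fails with probability at most $2e^{-m/200}$. The same bound applies to $t_T(\tilde w)$.

*Condition (U2).* Fix $k$ and $j$. Condition on $p_k^J$, on $(v_{k,i})_{i\notin J}$, and on every secret outside this frame. This determines the run. The vector
$$v_{k,j}-\theta_{k,j}p_k$$
has length $(1+\theta_{k,j}^2)^{1/2}$. It is orthogonal to $p_k^J$ and to every $v_{k,i}$ with $i\notin J$, which are at most $K$ vectors in total. The conditional law of the frame is invariant under orthogonal maps fixing these vectors. The displayed vector thus has a uniform direction in a subspace of dimension at least $m-K\ge m/2$.

Its inner product with $\bar s_k$ is $y_{k,j}-\theta_{k,j}t_k$. Apply (12) with
$$\beta^2=\frac{\theta_{k,j}^2}{400(1+\theta_{k,j}^2)}\ge\frac1{1200K}.$$
Each query fails with probability at most $2e^{-m/(4800K)}$.

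*Condition (U3).* Condition on every secret except $u=u_{k,j}$. Then
$$f^{q,J}(w)=\Gamma(w,\langle x_{k,j},u\rangle)$$
for a fixed differentiable function $\Gamma$. An answered query has $j\notin S$. Its answer therefore depends on $u$ only through $\langle x_{k,j},u\rangle$ and $\langle h_{k,j},u\rangle$, where $h_{k,j}$ is the corresponding part of $h$.

The run thus makes at most $2E$ adaptive linear measurements of $u$. Apply Gram–Schmidt, adding dummy measurements when necessary. We obtain orthonormal vectors $a_1,\dots,a_{2E}$, each determined by the preceding measurements, whose span contains $x_{k,j}$ for every answered query.

Given the preceding measurements, the unmeasured component of $u$ has norm at most one and a uniform direction in dimension at least $m/2$. By (12), all $|\langle u,a_l\rangle|$ are below $\beta$, except with probability $4Ee^{-m\beta^2/4}$. For $\beta=1/(12016\sqrt{EK})$, this gives
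$$|z_{k,j}|<1502\sqrt{2E}\,\beta=\frac1{4\sqrt{2K}}\le\frac{\theta_{k,j}}4$$
at every answered query.

*Union bound.* There are at most $QN2^K$ runs, with $E$ queries per run and $3TK$ conditions per query. Each condition fails with probability at most $4Ee^{-cm/(EK)}$. Since $T\le2QE$, choosing
$$m=\big\lceil CEK(K+\ln(NEQ))\big\rceil$$
gives $\Pr[\mathcal G]\ge1/2$. The dimension hypothesis ensures $d\ge2Tm$.

**Case $E<\ell$.** Here $T=QE+1$. Let step $a=(q-1)E+e$ consist of the $e$-th queries of all clients in round $q$. Simulate step $a$ using (4) with the sum truncated after $a$ terms. This function uses only the secrets of links $1,\dots,a$. It equals $f$ on the open set where $t_k<1/2$ for all $k\ge a$.

The simulated queries of step $a$ are independent of $p_k$ for $k\ge a$, and the simulated output is independent of $p_T$. The bound for (U1) and a union bound show that, with probability at least $1/2$, the simulation is exact and $t_T(\hat w)<1/2$.

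**Rescaling.** Average over the seed. There are fixed secrets for which $t_T(\hat w)<1/2$ with probability at least $1/2$. Put
$$F(w)=\frac{L\alpha^2}{C_1}f(w/\alpha),\qquad\alpha^2=\frac{C_1\Delta}{2BTL}.$$
The scaling does not depend on the secrets, so an algorithm for $F$ is equivalent to one for $f$. Lemma 1 gives Assumption 1 and $\|\nabla F\|^2\le CL\Delta$. Lemma 2 gives, with probability at least $1/2$,
$$\|\nabla F(\hat w)\|^2\ge\frac{c_1^2L\Delta}{2BC_1T}.$$
Finally, $T\le4Q\Lambda$. ∎

### D. Proof of Theorem 2

If $\rho>1/9$, Assumption 2 lets the clients compute one full gradient per round. Gradient descent with a uniformly random output has error at most $2L\Delta/Q$. This suffices because $\Lambda<5$.

Otherwise, use Algorithm 1. Condition on the start $w_0$ of a round, and let $w_e$ be the local iterates. Let $\tilde w_e$ be the iterates of *unmasked* gradient descent from $w_0$ with step size $1/L$. Write
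$$X_e=\nabla F(w_e),\qquad Y_e=\nabla F(\tilde w_e),\qquad\Pi^\perp=I-\Pi.$$
For $D_e=L\|w_e-\tilde w_e\|$, smoothness gives $D_{e+1}\le2D_e+\|\Pi^\perp Y_e\|$. Hence
$$\|X_e-Y_e\|\le D_e\le\sum_{a=1}^e2^{a-1}\|\Pi^\perp Y_{e-a}\|.\tag{13}$$

For a random sequence $Z$, use the norm $\|Z\|_*=(\sum_{e<E_0}\mathbb E\|Z_e\|^2)^{1/2}$. The sequence $Y$ is independent of the mask, so $\|\Pi^\perp Y\|_*\le\sqrt\rho\|Y\|_*$. The triangle inequality in (13) yields
$$\|X-Y\|_*\le(2^{E_0-1}-1)\sqrt\rho\,\|Y\|_*.\tag{14}$$
Since $2^{E_0-1}\sqrt\rho\le1/3$, we obtain
$$\|\Pi^\perp X\|_*\le\tfrac13\|Y\|_*,\qquad\|X\|_*\ge\tfrac23\|Y\|_*.$$
Thus $\|\Pi X\|_*^2\ge\frac34\|X\|_*^2$.

Each local step decreases $F$ by at least $\|\Pi X_e\|^2/(2L)$. Summing over all rounds gives
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{8L\Delta}{3QE_0}.$$
For $E'=1+\lfloor\log_4(1/(9\rho))\rfloor$, we have $\log_2(2/\rho)\le\log_218+2E'\le7E'$. Hence $\Lambda\le7E_0$, which proves the theorem. ∎

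The same comparison applies to segment-wise aggregation. In [1], the step size is restricted to at most $1/(4LE)$. In our setting, high coverage removes the factor $E$.

**Corollary 1** (Segment-wise averaging). *Let Assumption 1 hold. Suppose fixed masks cover every segment at least $N^*\ge1$ times, and $4^E(N-N^*)\le N^*/34$. In each round, every client takes $E$ masked steps of size $1/L$ from the global model. The server averages each segment equally over the clients that trained it. Then a uniformly random query point satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{5L\Delta}{QE}.$$

*Proof.* In one round, put $W=\sum_{e<E}\|Y_e\|^2$, and let $w^+$ be the aggregate. Coverage gives $\sum_n\|\Pi_n^\perp Y_e\|^2\le(N-N^*)\|Y_e\|^2$. By Jensen's inequality, (13) and Cauchy–Schwarz,
$$L^2\|w^+-\tilde w_E\|^2\le\frac1{N^*}\sum_nD_{n,E}^2\le\frac{4^E(N-N^*)}{3N^*}W\le\frac W{100}.$$
Also, $F(\tilde w_E)\le F(w_0)-W/(2L)$ and $\|Y_E\|\le2\|Y_{E-1}\|\le2\sqrt W$. Smoothness gives
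$$F(w^+)\le F(w_0)-\left(\tfrac12-\tfrac15-\tfrac1{200}\right)\frac WL\le F(w_0)-\frac W{4L}.$$
Apply (14) to a uniformly random client, with $E$ and $1-N^*/N$ in place of $E_0$ and $\rho$. Its expected sum of squared gradient norms is at most $(1+1/(2\sqrt{34}))^2W\le5W/4$. Sum over the rounds. ∎

**Proposition 1** (Convex objectives). *Let Assumption 1 hold, with $F$ convex, $\rho\le1/16$ and $E\ge\rho^{-1/2}\ln(\rho^{-1/2})$. Then a masked local algorithm achieves $\mathbb E\|\nabla F(\hat w)\|^2\le22\sqrt\rho\,L\Delta/Q$.*

*Proof.* Choose $\lambda$ with $\lambda/(L+\lambda)=\sqrt\rho$. At the current model $w$, put $\Phi=F+\frac\lambda2\|\cdot-w\|^2$. Draw $J\sim\mu$ and take $E$ masked steps on $\Phi$ of size $1/(L+\lambda)$. The result $w'$ is the next model.

Let $w^\circ$ minimize $\Phi$, and put $D=\Phi(w)-\Phi(w^\circ)\ge\frac\lambda2\|w-w^\circ\|^2$. At the point $w+\Pi(w^\circ-w)$, the expected excess over $\min\Phi$ is at most
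$$\tfrac12(L+\lambda)\rho\|w-w^\circ\|^2\le\sqrt\rho\,D.$$
By strong convexity, the masked steps come within $(1-\sqrt\rho)^ED\le\sqrt\rho\,D$ of the minimum on $w+\operatorname{range}\Pi$. Thus $\mathbb E\Phi(w')-\min\Phi\le2\sqrt\rho\,D\le D/2$. It follows that
$$\mathbb E\|\nabla\Phi(w')\|^2\le4\lambda D,\qquad F(w)-\mathbb EF(w')\ge\tfrac12D+\tfrac\lambda2\mathbb E\|w'-w\|^2.$$
Since $\nabla F(w')=\nabla\Phi(w')-\lambda(w'-w)$,
$$\mathbb E\|\nabla F(w')\|^2\le16\lambda\big(F(w)-\mathbb EF(w')\big).$$
Output the result of a uniformly random round, and use $\lambda\le\frac43\sqrt\rho\,L$. ∎

## VI. Examples

The following statements concern worst-case error in the dimension regime of Theorem 1, under Assumption 2. The constants are large, so they are not numerical predictions for the networks tested in [1].

**Rolling depth windows.** Suppose no mask trains both the first and the last network block. This holds for consecutive windows that are shorter than the network and do not wrap around. Putting weight $1/2$ on one segment of each of these blocks gives $\rho\ge1/2$. The optimal error is $\Theta(L\Delta/Q)$ for every $E$, even if a window omits only one block.

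**Parameter budgets.** If every mask contains at most a fraction $R$ of the parameters, weighting segments by size gives $\rho\ge1-R$. The largest ratio in the main experiments of [1] is $0.5625$, which gives $\Lambda<2.2$. At such budgets, local steps improve this error term by at most a constant factor.

**One frozen segment.** If clients may omit any single segment, then $\rho=1/K$. The optimal error is $\Theta(L\Delta/(Q\min\{E,\log K\}))$. Allowing the full mask reduces it to at most $2L\Delta/(QE)$.

**Rolling within a round.** Suppose instead that a client can evaluate the full model and cycle through $b\le E$ covering windows within one round. It obtains a full gradient every $b$ queries and achieves error $2L\Delta/(Q\lfloor E/b\rfloor)$. The barrier therefore comes from leaving a segment untrained for an entire round.

## VII. Conclusion

For smooth nonconvex objectives in high dimension, with identical data, exact gradients and covering masks, the optimal speedup from local steps with frozen segments is $\Theta(\min\{E,\log(2/\rho)\})$. This determines how far the $1/Q$ term in the Co-S²P bound can be improved in that setting. The lower bound remains valid when noise, heterogeneity, delays or deletion of segments are allowed. We have not determined the additional cost of those effects. The hard instance also lacks a Lipschitz Hessian, and the optimal speedup under that stronger assumption is left open.
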